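# Chasing Convex Functions on Hadamard Manifolds: The Subpolynomial Price of Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online geodesically convex optimization against moving comparators. The learner's loss plus movement is compared with the comparator's loss plus path length. In $\mathbb R^n$ the best ratio between the two is $\Theta(n)$. We show that on $n$-dimensional Hadamard manifolds, for fixed $n\ge 8$ and $T$ rounds, the worst-case optimal ratio is $\exp((\log T)^{1-\Theta(1/n)})$. The upper bound holds in every dimension and requires no bound on the curvature and no regularity of the losses. When curvature and diameter are bounded, $T$ can be replaced by the usual geometric constant $\zeta$, giving a horizon-free ratio $\zeta^{o(1)}$. The lower bound holds on smooth manifolds, for randomized learners, and against a fixed comparator of zero loss.

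## 1 Introduction

Hu, Wang and Abernethy (2023) asked how much of Euclidean online convex optimization survives on a Hadamard manifold. They compare the learner with a sequence $u_1,\dots,u_T$ through its loss and path length,
$$F_T=\sum_{t=1}^T f_t(u_t),\qquad P_T=\sum_{t=2}^T d(u_t,u_{t-1}).$$
For Lipschitz losses they obtain dynamic regret $O(\sqrt{\zeta(1+P_T)T})$. Here $\zeta=\sqrt{-\kappa}D\coth(\sqrt{-\kappa}D)$, where $\kappa$ is a lower bound on the curvature and $D$ is the diameter of the decision set. For smooth nonnegative losses and $F_T=0$, their bound improves to $O(\zeta(1+P_T))$.

Finite-dimensional Euclidean space offers a guarantee of a different kind. By the solution of the *convex function chasing* problem, a learner in $\mathbb R^n$ can keep its total loss and movement within a factor $O(n)$ of $1+F_T+P_T$. This needs no smoothness, and no term grows with $T$. The optimal algorithms use Steiner points, which depend on linear functionals, and a general manifold has none.

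We ask whether finite dimension gives a comparable guarantee under arbitrary nonpositive curvature. It does, up to a factor that is smaller than every power of $T$ and larger than every power of $\log T$.

**Table 1.** Competitive ratios in dimension $n$. The constants $c_n,C_n>0$ depend only on $n$.

| Space | Type | Ratio |
|---|---|---|
| $\mathbb R^n$ | Known | $\Theta(n)$ |
| Every Hadamard manifold | Upper bound | $\exp\big(C_n(\log 2T)^{1-1/(n+1)}\big)$ |
| Curvature $\ge\kappa$, diameter $\le D$ | Upper bound | $\exp\big(C_n(\log 2\zeta)^{1-1/(n+1)}\big)$ |
| Some Hadamard manifold, $n\ge8$ | Lower bound | $\exp\big(c_n(\log T)^{1-1/(\lfloor n/2\rfloor-2)}\big)$ |

The paper makes three contributions.

- We give a deterministic proper algorithm with ratio $\min\{T,\zeta\}^{o(1)}$ in every fixed dimension. For nonnegative Lipschitz losses and $F_T=0$, its dynamic regret is $\min\{T,\zeta\}^{o(1)}(1+P_T)$.
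- We prove a lower bound of the same form in $T$. The exponent of $\log T$ therefore approaches $1$ at rate $\Theta(1/n)$.
- We show how to approximate certain polyhedral spaces, together with all their convex subsets, by Hadamard manifolds of controlled dimension.

The learner observes the whole loss function. We do not address running time or optimize the constants $C_n$.

## 2 Preliminaries

**Chasing convex functions.** Let $\mathcal M$ be an $n$-dimensional Hadamard manifold, $\mathcal N\subset\mathcal M$ a closed convex set, and $x_0\in\mathcal N$. Convexity always means geodesic convexity. In round $t$ the learner sees a lower semicontinuous convex $f_t:\mathcal N\to[0,\infty]$, not identically infinite, and picks $x_t\in\mathcal N$. Its cost is
$$\sum_{t=1}^T f_t(x_t)+d(x_t,x_{t-1}).$$
Let $\mathrm{OPT}_T$ be the least possible cost in hindsight. An algorithm has *competitive ratio* $\Lambda$ if its expected cost is always at most $\Lambda\,\mathrm{OPT}_T$.

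**Nonpositive curvature.** Hadamard manifolds are complete CAT(0) spaces. In such spaces the distance is jointly convex. For a closed convex set $C$, the function $d(\cdot,C)$ is convex and the nearest-point projection $\Pi_C$ is 1-Lipschitz. See Bridson and Haefliger (1999). Appendix C lists the other standard facts we use.

## 3 Related Work

### 3.1 Chasing in Euclidean Space

Friedman and Linial (1993) introduced the problem. Bansal et al. (2018) solved the nested case by recursing on coordinate hyperplanes, and our Lemma 1 adapts their idea. Bubeck et al. (2019) obtained a finite ratio in general through an induction on scale and dimension. Argue et al. (2020) and Sellke (2020) reached $O(n)$, and Christianson (2026) proved a matching lower bound. Sellke observes that points where the work function has slope below one lie in the current request. Our algorithm follows such points.

### 3.2 Online Learning and Convexity on Manifolds

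Wang et al. (2021) treat static regret, and Hu et al. (2023) treat dynamic and adaptive regret. Roux et al. (2025) remove $\zeta$ from optimistic regret bounds by using implicit updates. For first-order oracle complexity, a factor $\zeta$ is unavoidable (Criscitiello, 2026; Wu et al., 2026). Ohta (2017) bounds the length of self-contracted curves under additional quantitative control of the geometry. None of these results gives a subpolynomial competitive ratio.

Our Lemma 2 is a quantitative statement in the spirit of Kleiner's (1999) dimension theory. The lower bound uses a Koch-type recursion, a merging schedule of the kind introduced by Bentley and Saxe (1980), and a variant of the warped products of Bishop and O'Neill (1969). Convex hulls in CAT(0) spaces can be very large (Goodwin, 2026), so transferring convex sets to smooth manifolds requires a separate argument.

## 4 Competitive Bound on Manifolds

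We work in $\mathcal M\times\mathbb R^j$, with product geodesics and distance $d(y,y')+\|c-c'\|_1$. Distance functions remain convex. Proofs for this section are in Appendix A.

**Definition 1.** Let $\Omega$ be compact and convex. A *sequence* on $\Omega$ is a family $U_1\le\dots\le U_T$ of continuous convex functions, revealed online. Its *progress* is $\Delta=\min U_T-\min U_1$. A point $x$ is *$\lambda$-stationary* for $U$ if
$$U(y)\ge U(x)-\lambda d(x,y)\qquad\text{for all }y\in\Omega.$$
An *$(r,\varepsilon,\Lambda)$-tracker* on $\Omega$ outputs, for every sequence, a point $z_t$ within distance $\varepsilon$ of a 1-stationary point of $U_t$, with total movement at most $\Lambda(r+\Delta)$. It is *exact* if $\varepsilon=0$.

By convexity, stationarity in a neighborhood of $x$ implies stationarity on all of $\Omega$.

**Lemma 1.** Every box in $\mathbb R^m$ with sides at most $r$ has an $(r,0,E_m)$-tracker, where $E_m$ depends only on $m$.

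We will trade manifold dimensions for Euclidean coordinates, one at a time. The next definition records how many have been traded.

**Definition 2.** A set $Y\subset\mathcal M$ is *$(j,\eta)$-thin* if there are compact convex sets $Y_0\supset\dots\supset Y_j=Y$ and points $p_i\in Y_{i-1}$ such that $d(p_i,\cdot)$ varies by at most $\eta$ on $Y_i$, for $1\le i\le j$.

**Lemma 2.** Every $(n,\eta)$-thin set has diameter at most $A\eta$, where $A\ge1$ depends only on $n$.

Call a sequence *$(\lambda,\rho)$-sharp* if every set $\Omega_t=\{U_t\le\min U_t+3\lambda\rho\}$ has diameter at most $\rho$. The following lemma passes from one scale to the next.

**Lemma 3.** Let $\varepsilon\le\rho$ and $\Lambda\ge1$.

(a) Suppose $(U_t)$ is $(\lambda,\rho)$-sharp and each $\Omega_t$ has a $(\rho,\varepsilon,\Lambda)$-tracker. Then we can output points $z_t$ within $\varepsilon$ of $\lambda$-stationary points $x_t$ satisfying $U_t(x_t)\le\min U_t+\lambda\rho$. Their total movement is at most $7\Lambda(\rho+\Delta/\lambda)$.

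(b) Let $z_t$ be within $\varepsilon$ of such points $x_t$, and let $L_t$ be the movement of $z$ up to time $t$. Then
$$U_t^+=U_t+2\lambda\big(d(\cdot,z_t)+L_t\big)$$
is a $(\lambda/30,10\varepsilon)$-sharp sequence with progress at most $\Delta+\lambda(3\rho+2L_T)$.

**Algorithm 1: $\mathrm{Track}_j$, for $j<n$.**
*Data:* a $(j,\eta)$-thin set $Y$, a domain $\Omega\subset Y\times\mathbb R^j$ of diameter at most $r$, and a small $\theta>0$.

1. Pick $p$ in the projection of $\Omega$ to $Y$. Let $\phi(x)$ be the distance from $p$ to the $\mathcal M$-component of $x$.
2. On $\hat\Omega=\{(x,c):x\in\Omega,\ \phi(x)\le\theta c\le r\}$, set $U^0_t(x,c)=U_t(x)+\theta c/2$. Put $\lambda_0=\theta/12$ and $\rho_0=2r/\theta$.
3. At stage $i$, apply Lemma 3(a) to $U^i$, using $\mathrm{Track}_{j+1}$ with thinness parameter $\eta_i=\max\{\eta,\theta\rho_i\}$.
4. If $\eta_i=\eta$, output the resulting point without its last coordinate. Otherwise form $U^{i+1}$ by Lemma 3(b), with $\lambda_{i+1}=\lambda_i/30$ and $\rho_{i+1}=10A\eta_i$, and go to stage $i+1$.

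All stages run in every round. The procedure $\mathrm{Track}_n$ comes directly from Lemmas 1 and 2.

**Lemma 4.** Let $0\le j\le n$, $k\ge1$ and $\eta\le r\le2^k\eta$. If $Y$ is $(j,\eta)$-thin, then every compact convex $\Omega\subset Y\times\mathbb R^j$ of diameter at most $r$ has an $(r,A\eta,\Lambda_j(k))$-tracker with
$$\log\Lambda_j(k)=O_n\big(k^{1-1/(n-j+1)}\big).$$

*Proof sketch.* Stretching $\phi$ by $1/\theta$ costs a factor $1/\theta$, paid once. Afterwards, at every scale, the relevant sublevel sets are thin in one more direction. Each stage gains a factor of about $1/\theta$ in precision, for the price of a problem with one manifold dimension fewer. We choose $\theta$ to balance the two costs.

A curvature bound lets the recursion stop at a fixed scale.

**Lemma 5.** Suppose the curvature is at least $\kappa$, and let $\rho_\kappa=1/(12\sqrt{-\kappa n})$. Every compact convex subset of $\mathcal M$ of diameter at most $\rho\le\rho_\kappa$ has a $(\rho,0,O_n(1))$-tracker.

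**Theorem 1.** On every $n$-dimensional Hadamard manifold, and for every horizon $T$, there is a deterministic algorithm with competitive ratio
$$\Lambda=\exp\big(C_n(\log 2T)^{1-1/(n+1)}\big).$$
If the curvature is at least $\kappa$ and $\operatorname{diam}\mathcal N\le D$, then a single algorithm has ratio $\Lambda=\exp\big(C_n(\log 2\zeta)^{1-1/(n+1)}\big)$ for all horizons.

**Corollary 1.** Suppose $\operatorname{diam}\mathcal N\le D$, the losses are nonnegative and $G$-Lipschitz, and the learner must act before seeing $f_t$. With $\Lambda$ as in Theorem 1, it can guarantee
$$\sum_{t=1}^Tf_t(x_t)\le\Lambda\,(F_T+GP_T+GD)$$
for all comparator sequences simultaneously.

## 5 Lower Bound on Manifolds

**Theorem 2.** Let $n\ge8$ and $q=\lfloor n/2\rfloor-3$. For every sufficiently large $T$ there are an $n$-dimensional Hadamard manifold, a point $x_0$, and a random sequence of nonempty compact convex sets $K_1\supset\dots\supset K_T$ in $B(x_0,2)$ with the following property. Every learner that chooses $x_t$ before seeing $K_t$ suffers
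$$\mathbb E\sum_{t=1}^Td(x_t,K_t)\ge\exp\big(c_n(\log T)^{1-1/(q+1)}\big).$$
The same bound holds for the competitive ratio of every randomized chasing algorithm.

The losses $d(\cdot,K_t)$ are 1-Lipschitz and admit a comparator with $F_T=P_T=0$. We first build a polyhedral space and then approximate it by manifolds. Proofs are in Appendix B.

The space contains a long path on which the past and the future always meet at a right or obtuse angle. Replacing a segment by the legs of a right triangle lengthens the path but uses a new coordinate. Passing through a thin triangle lets us discard old coordinates, at a cost that grows with their age.

**Cells.** Fix $K=1000$. A *cell* has a length $\ell$, finitely many *past coordinates* $a_i$, and finitely many *future coordinates* $b_i$. Each coordinate has its own weight $h_i$. With $\alpha(a)=\sum a_i/h_i$ and $\beta(b)=\sum b_i/h_i$, the cell is the Euclidean polytope
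$$Q=\{(x,a,b):a,b\ge0,\ \beta(b)\le x\le\ell-\alpha(a)\}.$$

**Rooms.** A room over $Q$ is specified by an angle $\sigma$, an integer $h\ge K$, and a set of coordinates to *drop*. Let $\triangle$ have vertices $s=(0,0)$, $(\ell_1,0)$ and $e=(\ell_1,\ell_2)$, where $\ell_1=\ell\cos\sigma$ and $\ell_2=\ell\sin\sigma$. Let $g^+$ and $g^-$ be the affine functions that agree at these vertices with $\ell-|p-e|$ and $\ell-|p-s|$. Using only the retained coordinates, set
$$R=\{(p,a,b):p\in\triangle,\ a,b\ge0,\ \alpha(a)\le g^-(p),\ \beta(b)\le g^+(p)\}.$$
The part of $R$ over the hypotenuse is its *window* $W$. We identify it with the face of $Q$ on which the dropped coordinates vanish. There are three types of room.

| Type | Shape | Active legs | Dropped coordinates |
|---|---|---|---|
| S | $\sigma=\pi/4$, $h=K$ | both | none |
| F | $\sin\sigma=1/h$ | first | some future ones, of weight $\le h/K^3$ |
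| P | $\cos\sigma=1/h$ | second | some past ones, of weight $\le h/K^3$ |

**Children.** In the middle 98% of each active leg, choose $h^3$ disjoint closed intervals of equal length that cover 95% of the leg. Each interval defines a child cell inside $R$, with $x$ measured along the leg from the start of the interval. The child inherits the retained coordinates, with weights multiplied by $K$. It also gains one coordinate of weight $h$: the future coordinate $p_2$ on the first leg, or the past coordinate $\ell_1-p_1$ on the second.

**Schedule.** Fix an integer $m\ge2$ and start from the cell $[0,1]$, with no other coordinates. Perform rounds $j=1,\dots,m^q-1$. A round attaches S-rooms to all current cells, then F-rooms to their children, then P-rooms to the children of those.

Let $j^-$ be $j$ with its lowest nonzero base-$m$ digit set to zero. In round $j$, the F- and P-rooms use $h=K^{5(j-j^-)}$. They drop, respectively, all future and all past coordinates created after round $j^-$.

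Let $\mathcal B$ be the union of the rooms, glued along their windows. It is CAT(0). The final cells are the *leaves*, numbered $1,\dots,N$ in their order along the legs. They have a common length $\ell_*$.

**Lemma 6.** In every room, the child cells lie in the room, are pairwise disjoint, and miss its window. The schedule respects the weight restrictions. Every room has dimension at most $2q+2$, and
$$N\ell_*\ge1.2^{\,m^q-1},\qquad\log N=O(qm^{q+1}).$$

**Lemma 7.** Let $s,e$ be the ends of the initial cell. There are convex subpolyhedra $s\in\mathcal C_1\subset\dots\subset\mathcal C_N$ and $\mathcal D_1\supset\dots\supset\mathcal D_N\ni e$ of $\mathcal B$ such that

1. $\Pi_{\mathcal D_t}(\mathcal C_{t'})\subset\mathcal C_{t'}$ whenever $t\le t'$;
2. $d(\mathcal C_t,\mathcal D_{t+1})\ge\ell_*/2$.

To pass to manifolds, fix a nonprincipal ultrafilter. For pointed Hadamard manifolds $M_\nu$, call a subset of their ultralimit $M_\infty$ *approximable* if it is the ultralimit of uniformly bounded closed convex sets. A *polyhedron* is a compact CAT(0) space triangulated by finitely many Euclidean simplices.

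**Definition 3.** A polyhedron $X$ is *$k$-realizable* if it embeds isometrically in an ultralimit of $k$-dimensional Hadamard manifolds so that, for every $l\ge0$, each compact convex subset of $X\times\mathbb R^l$ is approximable in $M_\infty\times\mathbb R^l$. Here products carry the usual $\ell_2$ metric.

**Lemma 8.** Let $X$ be $k$-realizable. Take convex subpolyhedra $X_v\subset X$ indexed by the vertices of a finite tree. For each edge $vw$, glue $X_v$ to $X_w$ along a nonempty convex subpolyhedron of $X_v\cap X_w$. The resulting space is $(k+2)$-realizable.

## 6 Conclusion

In fixed dimension, nonpositive curvature costs only a subpolynomial factor against moving comparators, and that factor can exceed every power of $\log T$. Three questions remain open. The two exponents fall short of $1$ by about $1/n$ and $2/n$, and we do not know the correct constant. Our smoothing gives no effective curvature bound, so we have not shown that the dependence on $\zeta$ is optimal. Finally, an efficient algorithm with polynomial dependence on $n$ would be valuable on specific spaces, such as positive definite matrices.

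## References

- C. J. Argue, A. Gupta, G. Guruganesh, Z. Tang. Chasing convex bodies with linear competitive ratio. SODA, 2020.
- N. Bansal, M. Böhm, M. Eliáš, G. Koumoutsos, S. W. Umboh. Nested convex bodies are chaseable. SODA, 2018.
- J. Bentley, J. Saxe. Decomposable searching problems I. *J. Algorithms*, 1980.
- R. Bishop, B. O'Neill. Manifolds of negative curvature. *Trans. AMS*, 1969.
- M. Bridson, A. Haefliger. *Metric Spaces of Non-Positive Curvature*. Springer, 1999.
- S. Bubeck, Y. T. Lee, Y. Li, M. Sellke. Competitively chasing convex bodies. STOC, 2019.
- N. Christianson. A linear lower bound for convex body chasing in every norm. arXiv:2610.32670, 2026.
- C. Criscitiello. Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815, 2026.
- J. Friedman, N. Linial. On convex body chasing. *Discrete Comput. Geom.*, 1993.
- A. Goodwin. A finite set with noncompact closed convex hull in a Hadamard space. arXiv:2609.06455, 2026.
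- R. Greene, H. Wu. $C^\infty$ approximations of convex, subharmonic, and plurisubharmonic functions. *Ann. Sci. ENS*, 1979.
- Z. Hu, G. Wang, J. Abernethy. Minimizing dynamic regret on geodesic metric spaces. COLT, 2023.
- B. Kleiner. The local structure of length spaces with curvature bounded above. *Math. Z.*, 1999.
- S. Ohta. Self-contracted curves in CAT(0)-spaces and their rectifiability. arXiv:1711.09284, 2017.
- C. Roux, D. Martínez-Rubio, S. Pokutta. Implicit Riemannian optimism with applications to min-max problems. arXiv:2501.18381, 2025.
- M. Sellke. Chasing convex bodies optimally. SODA, 2020.
- K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.*, 2003.
- X. Wang, Z. Tu, Y. Hong, Y. Wu, G. Shi. No-regret online learning over Riemannian manifolds. NeurIPS, 2021.
- W. Wu et al. Geodesically convex optimization in hyperbolic space: matching lower bounds. arXiv:2610.12184, 2026.

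## Appendix A. Omitted Proofs for Section 4

### A.1 Proof of Lemma 1

We induct on $m$, the case $m=0$ being trivial. By rescaling $U_t$, it suffices to output 2-stationary points. Put $\mu_t=\min U_t$ and
$$Q_t=\prod_i\big[\min(U_t+x_i)-\mu_t,\ \ \mu_t-\min(U_t-x_i)\big].$$
This box lies in the domain, and
$$U_t(x)-\mu_t\ge d_\infty(x,Q_t).\tag{1}$$
Every term of the potential
$$\Phi_t=\mu_t+\sum_i\big[\min(U_t+x_i)+\min(U_t-x_i)\big]$$
is nondecreasing. Its total increase is at most $(2m+1)\Delta+mr$.

Consider a phase starting at time $s$. Let $w$ be the longest side of $Q_s$, say the first, and let $\gamma$ be its midpoint. The phase ends, at the latest, when $\mu_t>\mu_s+w$. If $w=0$, output the single point of $Q_s$, which is a minimizer until then.

Suppose $w>0$. Write $x=(x_1,x')$, let $\theta=1/(12m)$, and define
$$V_t(x')=\min_{x_1}\big[U_t(x_1,x')+2|x_1-\gamma|\big].$$
Run the $(m-1)$-dimensional tracker on $V_t/\theta$, restricted to the feasible points within sup-distance $10w$ of the projection $Q_s'$ of $Q_s$.

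By (1), a minimizer of $U_t$ is within $w$ of $Q_s$. The restricted minimum of $V_t$ therefore lies in $[\mu_s,\mu_s+4w]$. The tracker's output $x'$ satisfies
$$d_\infty(x',Q'_s)\le V_t(x')-\mu_s\le4w+12\theta mw=5w.$$
The restriction is thus inactive, so $x'$ is $\theta$-stationary on the whole projected domain. If $x_1=\gamma$ attains the minimum defining $V_t(x')$, output $(\gamma,x')$. This point is 2-stationary.

Otherwise end the phase. By symmetry, suppose the minimum is attained at $x_1>\gamma$. Then $x$ is a local, hence global, minimizer of $U_t(y)+2y_1+\theta\|y'-x'\|_1$. So for all $y$,
$$U_t(y)-\mu_s\ge2(\gamma-y_1)-\theta\|y'-x'\|_1.$$
By (1), $\|y'-x'\|_1\le m(U_t(y)-\mu_s+6w)$. Since $U_t\ge\mu_s$, it follows that
$$U_t(y)+y_1\ge\mu_s+\gamma-w/4=\min(U_s+x_1)+w/4.$$
In particular, this cannot happen at $t=s$. When a phase ends, the next starts in the same round.

Every completed phase increases $\Phi$ by at least $w/4$, and the last phase has $w\le r$. Movement within a phase is $O_m(w)$. By (1), the boxes of consecutive phases starting at $s$ and $t$ are within sup-distance $\mu_t-\mu_s$. Summing over phases gives $O_m(r+\Delta)$. ∎

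### A.2 Proof of Lemma 2

Let $\gamma=1/(10n)$ and $A=12\gamma^{-2n-2}$. Suppose $x_0,p_{n+1}\in Y_n$ are more than $A\eta$ apart. Thinness gives $d(p_i,x_0)\ge(A-1)\eta/2$ for every $i$.

For $i\le n$, let $g_i=d(p_i,\cdot)+d(\cdot,Y_i)$. Then $g_i\ge g_i(x_0)-\eta$ on all of $\mathcal M$. Let $x$ minimize
$$\Psi=\sum_{i=1}^n\gamma^ig_i+\gamma^{n+1}d(\cdot,x_0).$$
Comparison with $x_0$ gives $d(x,x_0)\le\eta\gamma^{-n-1}$. Hence $d(x,p_i)\ge A\eta/3$ for every $i$. Let $e_i$ be the unit vector at $x$ pointing to $p_i$.

For $i<k\le n+1$ we have $p_k\in Y_i$, so $d(p_i,p_k)\le d(p_i,x)+2\eta\gamma^{-n-1}$. Convexity of $d(p_i,\cdot)$ along $[x,p_k]$ gives
$$-\langle e_i,e_k\rangle\le6\gamma^{-n-1}/A\le\gamma^{n+1}.$$
The derivative of $d(\cdot,Y_i)$ along $e_k$ is nonpositive. Minimality of $x$ therefore yields
$$0\le\Psi'(x;e_k)\le-\sum_{i<k}\gamma^i\langle e_i,e_k\rangle+4\gamma^k.$$
Together these bounds give $|\langle e_i,e_k\rangle|\le5\gamma=1/(2n)$. The Gram matrix of $e_1,\dots,e_{n+1}$ is then strictly diagonally dominant, which is impossible in dimension $n$. ∎

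### A.3 Proof of Lemma 3

(a) Write $\mu_t=\min U_t$. A phase starting at $s$ lasts while $\mu_t\le\mu_s+\lambda\rho$. During it, run the tracker of $\Omega_s$ on $U_t/\lambda$.

The minimizers of $U_t$ lie in $\Omega_s$. A point $x$ that is $\lambda$-stationary on $\Omega_s$ therefore satisfies
$$U_s(x)\le U_t(x)\le\mu_t+\lambda\rho\le\mu_s+2\lambda\rho.$$
Thus $x$ is interior to $\Omega_s$ relative to $\Omega$, and it is stationary on $\Omega$.

There are at most $1+\Delta/(\lambda\rho)$ phases, each with movement at most $2\Lambda\rho$. Suppose the next phase starts at $t$. A minimizer of $U_t$ has $U_s$-value at most $\mu_t$. By sharpness and convexity, it lies within $(\mu_t-\mu_s)/\lambda$ of a minimizer of $U_s$. The jump between the phases is at most $4\rho+(\mu_t-\mu_s)/\lambda$. Summing proves (a).

(b) The triangle inequality shows that $U_t^+$ increases with $t$. Stationarity gives
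$$U_t^+(y)-U_t^+(x_t)\ge\lambda\big(d(y,x_t)-4\varepsilon\big).$$
Hence $\{U_t^+\le\min U_t^++\lambda\varepsilon\}\subset B(x_t,5\varepsilon)$, which is the required sharpness. For the progress bound, evaluate $U_T^+$ at $x_T$ and use $U_1^+\ge U_1$. ∎

### A.4 Proof of Lemma 4

**The case $j=n$.** Apply Lemma 1 to
$$V_t(c)=\min_{(y,c')\in\Omega}\big[U_t(y,c')+2\|c-c'\|_1\big]$$
on the bounding box of the Euclidean projection of $\Omega$. This sequence has the same progress as $U$. At a 1-stationary point $c_t$, the minimum must be attained with $c'=c_t$. The minimizing pair $(y_t,c_t)$ is then 1-stationary for $U_t$. Output $(y_0,c_t)$ for a fixed $y_0\in Y$. By Lemma 2 the error is at most $A\eta$.

**The step from $j+1$ to $j$.** Run Algorithm 1 with $\theta=2^{-u}$, where $10A\le2^{u/2}$. The sequence $U^0$ is $(\lambda_0,\rho_0)$-sharp because $\operatorname{diam}\hat\Omega\le\rho_0$. Lemma 3(b) supplies sharpness at the later stages.

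*The recursive calls are valid.* The function $U^i_t-U^0_t$ has Lipschitz constant at most $2\sum_{l<i}\lambda_l\le\theta/4$. So $U^i_t(x,c)$ increases with $c$, and a sublevel set containing $(x,c)$ also contains $(x,\phi(x)/\theta)$. If that set has diameter at most $\rho_i$, then $\phi$ varies by at most $\theta\rho_i$ on it. Its projection to $\mathcal M$ is therefore $(j+1,\eta_i)$-thin. We also have $A\eta_i\le\rho_i\le2^u\eta_i$. The induction hypothesis gives a $(\rho_i,A\eta_i,\Lambda_{j+1}(u))$-tracker on it.

*The output is correct.* The last stage outputs a point within $A\eta$ of a $\lambda_i$-stationary point $(x,c)$ of $U^i_t$. Since $\lambda_i+2\sum_{l<i}\lambda_l\le\theta/4$, this point is $(\theta/4)$-stationary for $U^0_t$. This forces $\theta c=\phi(x)$. Comparing with $(x',\phi(x')/\theta)$ gives
$$U_t(x')\ge U_t(x)-\Big(\frac12+\frac\theta4\Big(1+\frac1\theta\Big)\Big)d(x,x')\ge U_t(x)-d(x,x').$$

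*The movement is small.* Let $\Delta_i$ be the progress of $U^i$, and put $S_i=\rho_i+\Delta_i/\lambda_i$. Since $\Delta_0\le\Delta+r/2$, we have $S_0\le12\cdot2^u(r+\Delta)$. By Lemma 3, stage $i$ moves at most $7\Lambda_{j+1}(u)S_i$, and $S_{i+1}\le520\Lambda_{j+1}(u)S_i$. Before the last stage, $\rho_{i+1}\le2^{-u/2}\rho_i$. Hence we may take
$$\Lambda_j(k)=12\cdot2^u\big(520\,\Lambda_{j+1}(u)\big)^{2(k+1)/u+2}.$$
Its logarithm is $O_n(u+ku^{-1/(n-j)})$. Choosing $u=\Theta_n(k^{1-1/(n-j+1)})$ completes the induction. ∎

### A.5 Proof of Lemma 5

Fix $o\in\Omega$ and an orthonormal basis $e_i$ at $o$. Let $L=12\sqrt n\rho$ and $\phi_i=d(\operatorname{Exp}_o(-Le_i),\cdot)$. Hessian comparison gives, on $\Omega$,
$$\|\nabla^2\phi_i\|\le\sqrt{-\kappa}+1/(L-\rho)\le3/L.$$
Also $\nabla\phi_i(o)=e_i$. Along any unit-speed geodesic in $\Omega$, some $\phi_i$ therefore has derivative of constant sign and size at least $1/\sqrt n-6\rho/L$. Thus
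$$\|\phi(x)-\phi(x')\|_1\ge d(x,x')/(2\sqrt n).\tag{2}$$
On the bounding box of $\phi(\Omega)$, define
$$V_t(c)=\min_{x\in\Omega}\Big[U_t(x)+\frac1{2n}\sum_i\big(\phi_i(x)+|\phi_i(x)-c_i|\big)\Big].$$
Each summand equals $\max\{2\phi_i(x)-c_i,c_i\}$, which is jointly convex. So $(V_t)$ is a sequence, with progress at most $\Delta+\rho$.

Use Lemma 1 to follow $(1/4n)$-stationary points $c_t$. The minimizing $x_t$ must satisfy $\phi(x_t)=c_t$. Comparing $V_t(c_t)$ with $V_t(\phi(x'))$ shows that $x_t$ is $3/4$-stationary for $U_t$. Inequality (2) bounds its movement. ∎

### A.6 Proofs of Theorem 1 and Corollary 1

Define the work function by $U_0=d(x_0,\cdot)$ and
$$U_t(x)=\min_{y\in\mathcal N}\big[U_{t-1}(y)+f_t(y)+d(y,x)\big].$$
It is convex, 1-Lipschitz and nondecreasing in $t$, and $\min U_t=\mathrm{OPT}_t$. If $x_t$ is $1/2$-stationary for $U_t$, the minimum above is attained at $y=x_t$. Therefore $f_t(x_t)=U_t(x_t)-U_{t-1}(x_t)$, and
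$$\sum_tf_t(x_t)\le U_T(x_T)+\sum_td(x_t,x_{t-1}).\tag{3}$$

Stay at $x_0$ while $\mathrm{OPT}_t=0$. Afterwards, an epoch starting at $s$ sets $R=\mathrm{OPT}_s$ and lasts while $\mathrm{OPT}_t\le2R$. Within it, track $2U_t$ on $\Omega=\mathcal N\cap B(x_0,7R)$. A point $x$ that is $1/2$-stationary for $U_t$ on $\Omega$ satisfies
$$d(x,x_0)\le U_t(x)\le2R+\tfrac12\big(d(x,x_0)+2R\big).$$
So $d(x,x_0)\le U_t(x)\le6R$, and $x$ is stationary on all of $\mathcal N$.

For the first bound, use Lemma 4 with $j=0$, $r=14R$ and $\eta=r/(AT)$. Play a stationary point within $r/T$ of each output. This adds at most $2r$ to the movement in the epoch.

For the second bound, put $r=\min\{14R,D\}$. If $r\le\rho_\kappa$, use Lemma 5. Otherwise use Lemma 4 to follow $1/3$-stationary points of $2U_t$ with error $\rho_\kappa/10$. This needs only $k=O_n(\log2\zeta)$. Apply Lemma 3(b) with $\rho=r$, and then Lemma 3(a) with the exact trackers of Lemma 5. The resulting points are $(2/3+1/90)$-stationary for $2U_t$.

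In both cases an epoch, including the move into it, has movement $O_n(\Lambda_0(k)R)$. The values of $R$ sum to at most $2\,\mathrm{OPT}_T$. Inequality (3) now proves the theorem.

For the corollary, run the algorithm on $f_t/G$ and play its previous point. We have $f_t(x_{t-1})\le f_t(x_t)+Gd(x_t,x_{t-1})$ and $\mathrm{OPT}_T\le F_T/G+P_T+D$. ∎

## Appendix B. Omitted Proofs for Section 5

Reversing direction exchanges past with future, the first leg with the second, and type F with type P. We call this *mirroring*.

### B.1 Proof of Lemma 6

An active leg has length at least $0.7\ell$, and a child has length $\ell'\le\ell/h^3$. On a first-leg child cell, using the parent's weights,
$$0.01\ell_1\le p_1\le0.99\ell_1,\qquad p_2\le\ell/h^2,\qquad\alpha(a),\beta(b)\le K\ell'\le10^{-6}\ell.$$
Here $p_2<p_1\tan\sigma$, $g^+(p)\ge0.4p_1$ and $g^-(p)\ge\ell-p_1-p_2$. So the cell lies in the room and misses the window. Mirroring handles the second leg, whose cells have $p_1\ge\ell_1-\ell/h^2$. Disjointness follows.

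By induction, the coordinates surviving round $j$ are those created by the F- and P-rooms of rounds $j,j^-,j^{--},\dots$. There are at most $q$ of each kind. An S-room therefore has dimension at most $2q+2$. An F-room retains at most $q+1$ past and $q-1$ future coordinates. A P-room retains at most $q-1$ past and $q$ future coordinates.

If $j^-<i<j$, then $i^-\ge j^-$. A coordinate from round $i$ that is dropped in round $j$ has weight at most
$$K^{5(i-j^-)+3(j-i)-1}\le K^{5(j-j^-)-3}.$$
A coordinate from the S-room of round $j$ has weight at most $K^2$ when dropped. So the weight restrictions hold.

Each round multiplies the total length by at least $0.95^3\sqrt2\,(1-K^{-2})>1.2$. Finally, $\log N=O(\sum_j(j-j^-))$. At most $m^{q-l}$ indices have their lowest nonzero digit in position $l$, and each contributes at most $m^{l+1}$. The sum is at most $qm^{q+1}$. ∎

### B.2 Proof of Lemma 7

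Write $Q_v,R_v,W_v$ for the cell, room and window of a node $v$. The coordinates $(x,a,b)$ of a child $w$ extend to orthonormal coordinates on $R_v$. We regard each past or future coordinate of $w$ as a function on $R_w$ and all rooms below it, equal to zero once dropped. Setting any family of these coordinates to zero is a 1-Lipschitz retraction of that subtree.

**Definition of the sets.** Fix a leaf $t$. The *spine* is the union of the rooms of its ancestors. Let $R_v$ be such a room, and let $w$ be the child of $v$ leading to $t$. In the coordinates and parameters of $w$, set
$$\mathcal D_t\cap R_v=\{a=0,\ x\ge\beta(b)\}\cap\mathrm{Cut}.$$
There are three cases for the cut.

- If $w=t$, it is $x-\ell/2\ge\beta(b)/K$.
- If the path to $t$ continues through a first-leg child of $w$ starting at $p_1=\xi$, it is $\gamma x-\xi\ge\beta(b)/K$, where $\gamma=\cos\sigma-(\sin\sigma)/h$.
- If the path continues through a second-leg child of $w$, it is $x\ge\ell$.

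In the subtrees of earlier siblings of $w$, the set $\mathcal D_t$ is empty. In those of later siblings, it is the zero set of the past coordinates of $w$. Define $\mathcal C_t$ by mirroring.

We use two estimates.

(E1) *The cut removes only points of $Q_w$.* Indeed, the first two cuts hold strictly when $x\ge\max\{\ell,\beta(b)\}$. For the second, this follows from $\xi\le0.99\ell\cos\sigma$ and $0.01\cos\sigma>2/K$.

(E2) *Suppose $R_v$ is an S-room of length $\ell$ and $w$ is on its first leg. Then $x-\beta(b)>0$, in the coordinates of $w$, wherever $p_1\ge\ell_1-\ell/h^2$.* Indeed, the difference is at least $0.01\ell_1-\ell/h^2-2\ell/K$. This region contains the second leg and all its cells.

Consequently, $\mathcal D_t$ misses the cells of earlier siblings and meets those of later siblings exactly in $\{a=0\}$.

The definitions also agree on $W_w$. In the first-leg case, the inequality in $R_w$ is
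$$g:=p_1-p_2/h-\xi-\beta(b)/K\ge0,$$
which restricts to the stated cut. In the second-leg case, both traces are the *end face* $\{x=\ell,\ a=0,\ \beta(b)\le\ell\}$.

**Monotonicity.** Let $t<t'$ have lowest common ancestor $u$, with corresponding children $w<w'$. Outside the subtree of $u$, only the cut in $Q_u$ can change, and it becomes stronger. In $R_u$, the inclusion $\mathcal D_{t'}\subset\mathcal D_t$ follows from (E1) and (E2). Below $R_u$, the set $\mathcal D_{t'}$ meets only the subtrees of $w'$ and later siblings, and the past coordinates of $w$ vanish on it. So $\mathcal D_{t'}\subset\mathcal D_t$. The same estimates give $e\in\mathcal D_t$.

**Convexity on the spine.** The set is connected and is convex in each room. The spine's windows are disjoint. By Fact 2, it suffices to take nearby points $y\in\mathcal D_t\cap R_w$ and $y'\in\mathcal D_t\cap R_v$ and show that their geodesic crosses $W_w$ inside $\mathcal D_t$.

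*First leg, away from the end face.* Here $y'\in Q_w$. Let $\bar y,\bar y'$ be the orthogonal projections onto the affine span of $W_w$, at distances $z,z'$. Both lie in $W_w$; for $\bar y$, use $g^+(p)\le\ell-|p-e|$. If $z'=0$, both points lie in $R_w$ and there is nothing to prove. This covers type S.

For type F, we have $g(\bar y)\ge-(\sin\sigma+(\cos\sigma)/h)z\ge-2z/h$. The dropped weights are at most $h/K^3$, so the cut gives $g(\bar y')\ge K^2z'/h$. The geodesic crosses at $(z'\bar y+z\bar y')/(z+z')$, where $a=0$ and $g\ge0$.

*First leg, near the end face.* The crossing point has $a=0$, since setting $a$ to zero cannot lengthen the path. By (E1), every such window point near the end face belongs to $\mathcal D_t$.

*Second leg.* Let $y$ lie over the point at distance $r$ from the end of the leg, and let $y'$ have $x=\ell+r'$. Their future coordinates satisfy $\beta(b)\le\ell-r$ and $\beta(b')\le\ell+r'$. A path through a window point with $x=\ell-\tau$ and future coordinates $b''$ has length at least
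$$\sqrt{(r-\tau)^2+|b-b''|^2}+\sqrt{(r'+\tau)^2+|b'-b''|^2}\ \ge\ \sqrt{(r+r')^2+|b-b'|^2}.$$
We may assume $r+r'>0$. Equality is attained at $\tau=0$ and $b''=(r'b+rb')/(r+r')$. This point has $\beta(b'')\le\ell$, so it lies in the end face.

**Convexity in $\mathcal B$.** On the window of a later sibling of $w$, projection onto the spine part of $\mathcal D_t$ just sets the past coordinates of $w$ to zero. Indeed, that point is a local, hence global, nearest point. The projection therefore extends over the later subtrees by the coordinate retractions. So $\mathcal D_t$ is a 1-Lipschitz retract of a convex subset of $\mathcal B$, and it is convex. The corresponding statements for $\mathcal C_t$ follow by mirroring.

**Property 1.** Write $\mathcal C=\mathcal C_{t'}$, $\mathcal D=\mathcal D_t$ and $E=\mathcal C\cap\mathcal D$. The set $E$ contains the midpoint $c_t$ of the interval of leaf $t$.

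It suffices to prove the property for points of $\mathcal C$ near $E$. To see this, take $y\in\mathcal C$, put $o=\Pi_Ey$, and choose $y_1\in[o,y]$ close to $o$. Then $\Pi_{\mathcal D}y_1\in E$, so $\Pi_{\mathcal D}y_1=o$. The angle characterization of projections gives $\Pi_{\mathcal D}y=o$.

Whenever $t$ and $t'$ descend through the same leg of a node, their cuts in that node's parent room are disjoint. For $t=t'$ this leaves $E=\{c_t\}$, and nearby points $(x,a,0)\in\mathcal C$ have $x\le\ell/2$ and project to $c_t$.

For $t<t'$, take $u,w,w'$ as above. Let $Z$ be the union of $R_u$ and the subtrees of its children from $w$ through $w'$. Then $E\subset Z$, and both $\mathcal C$ and $\mathcal D$ lie in $Z$ near $E$. The only case needing comment is when $E$ meets $W_u$. Then $R_u$ has type S and $0<x<\ell$ there, so the nearby parts in the parent room lie in $Q_u=W_u$.

On $Z$, let $\pi_a$ zero the past coordinates of $w$, and let $\pi_b$ zero the future coordinates of $w'$. These are the nearest-point projections onto the respective zero sets. By the defining inequalities, $\pi_a$ fixes $\mathcal D$ and preserves $\mathcal C$, while $\pi_b$ fixes $\mathcal C$ and preserves $\mathcal D$. Let $Z_0$ be their common fixed set.

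Take $y\in\mathcal C$ near $o\in E$. Uniqueness of projections shows that $\Pi_{\mathcal D}y$ is fixed by $\pi_b$, so it lies in $Z_0$. If $Z_0\subset\mathcal C$ near $o$, we are done. If $Z_0\subset\mathcal D$ near $o$, then $\Pi_{\mathcal D}y=\pi_ay\in\mathcal C$, and we are done again.

If $w,w'$ lie on the same leg, one of these alternatives always holds. Indeed, $Z_0\cap R_u$ is that leg. The part of $Z_0$ before $w'$ lies in $\mathcal C$, and the part after $w$ lies in $\mathcal D$.

If they lie on different legs, then $Z_0\cap R_u=\triangle$. By (E2) and its mirror, one alternative holds near every child cell and throughout its subtree. Elsewhere in $\triangle$, the sets $\mathcal D$ and $\mathcal C$ are half-planes with inward normals $(1,-1/h)$ and $(1/h,-1)$. The remaining case is that $o$ lies on the boundary line of $\mathcal D$, and hence on neither leg. Projection then moves $\pi_ay$ in direction $(1,-1/h)$, which points away from the hypotenuse. The two normals have inner product $2/h>0$, so the point stays in $\mathcal C$.

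**Property 2.** By Property 1, every point of $\mathcal C_t\subset\mathcal C_{t+1}$ projects to $c_{t+1}$ on $\mathcal D_{t+1}$. The open ball of radius $\ell_*/2$ about $c_{t+1}$ lies in a single P-room. In that room, $\mathcal C_t$ is empty or lies before the start of leaf $t+1$. It therefore misses the ball. ∎

### B.3 Proof of Lemma 8

Let $M_\nu$ realize $X$. Limits and $o(1)$ terms are taken along the ultrafilter.

**The manifolds.** Tile the hyperbolic plane by regular right-angled polygons with sufficiently many sides. Choose a tile for each vertex of the tree, so that neighbors share a side and the shared sides of each tile are pairwise nonadjacent. Their union $P$ is convex. The geodesics through the shared sides are at positive distance from one another and cross $\partial P$ orthogonally.

About each such geodesic the metric is $dr^2+\cosh^2r\,dy^2$. In a thin collar, replace $\cosh r$ by a smooth positive convex function that is constant near zero. We obtain a Hadamard surface with one flat strip for each edge, in which $P$ is still convex. Rescale it by $1/\nu$ and call it $S_\nu$.

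For an edge with gluing set $W$, choose bounded convex sets $W_\nu\to W$. There is a smooth convex $\varphi\ge0$ on $M_\nu$ that vanishes on $W_\nu$ and is bounded away from zero outside its $1/\nu$-neighborhood. To obtain it, apply Fact 3 to $d(\cdot,W_\nu)$ plus a small multiple of a squared distance, and compose with a smooth nondecreasing convex cutoff.

Give $M'_\nu=M_\nu\times S_\nu$ the product metric outside the strips. Over the strip of $W$, in flat coordinates, use
$$g_{M_\nu}+dy^2+J^2dr^2,\qquad J=1+L\chi(r)\varphi(x).$$
Here $\chi$ is smooth, positive inside the strip and zero outside it.

The hypersurfaces $r=\text{const}$ are totally geodesic. For vectors $V+a\,\partial_r/J$ and $V'+b\,\partial_r/J$, with $V,V'$ tangent to such a hypersurface, the sectional curvature numerator is
$$R(V,V',V',V)-J^{-1}\nabla^2J(bV-aV',\,bV-aV')\le0.$$
The curvature tensor and Hessian here are those of the hypersurface. The metric dominates the product metric, so it is complete. Thus $M'_\nu$ is a Hadamard manifold.

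Choose $L$ so large that every path of length at most $\nu$ crossing a quarter of the strip has its $M_\nu$-component pass within $1/\nu$ of $W_\nu$. Crossing over $W_\nu$ costs only $o(1)$. Place each $X_v$ in the limit of slices $M_\nu\times\{o_v\}$, where $o_v$ is in the tile of $v$ and outside the strips. The limiting distances are exactly the glued distances. Each slice is convex, so compact convex subsets of $X_v\times\mathbb R^l$ are approximable. The set $M_\nu\times P$ is locally convex, hence convex.

**A maximum principle.** Let $H$ be the closed convex hull of a set $S$, let $O$ be open, and let $\psi$ be continuous and convex. Then
$$\sup_{H\cap O}\psi\le\sup_{(S\cap O)\cup(H\cap\partial O)}\psi.\tag{4}$$
Indeed, delete from $H$ the points of $O$ where $\psi$ exceeds the right side. The remainder is closed and contains $S$. It is convex, by convexity of $\psi$ on each portion of a geodesic inside $O$. So nothing was deleted.

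We now induct over subtrees. Write the space of a subtree as $Y=Y_1\cup_WY_2$, where the claim is known for $Y_1$ and $Y_2$. Let $C\subset Y\times\mathbb R^l$ be compact and convex. Approximate its pieces in their slices, let $H_\nu$ be the closed convex hull of their union, and put $H=\lim H_\nu\supset C$. We must show that $H=C$.

**Step 1: $H\subset Y\times\mathbb R^l$.** Let $\Sigma_1,\Sigma_2,\Sigma_3$ be the hypersurfaces dividing the strip of $W$ into quarters. Choose convex sets $Y_{i,\nu}\to Y_i$. All functions in this step ignore the factor $\mathbb R^l$.

On bounded parts of these hypersurfaces over $P$, the distance to either $Y_{i,\nu}$ is $d(x,W_\nu)+o(1)$. So is the distance to either of the other two hypersurfaces. Let $\delta$ be the supremum of $d(x,W_\nu)$ on $H_\nu\cap\Sigma_2$, or zero if that set is empty.

Apply (4) on each side of $\Sigma_2$. On side $i$ it gives $d(\cdot,Y_{i,\nu})\le\delta+o(1)$ on $H_\nu$. In particular, $d(x,W_\nu)\le\delta+o(1)$ on $H_\nu\cap(\Sigma_1\cup\Sigma_3)$. Now apply (4) between $\Sigma_1$ and $\Sigma_3$ to $d(\cdot,\Sigma_1)+d(\cdot,\Sigma_3)$. It gives $2\delta\le\delta+o(1)$. Hence $\delta=o(1)$, which proves the step.

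**Step 2: $H=C$.** Absorb $\mathbb R^l$ into $Y$, $Y_i$ and $W$. We first note a consequence of the induction hypothesis. If $\psi$ is convex and $\lambda$-Lipschitz on a compact convex $B'\subset Y_i$, then
$$\hat\psi(x)=\min_{z\in B'}\big[\psi(z)+\lambda d(z,x)\big]\tag{5}$$
extends $\psi$ and is a limit of convex $\lambda$-Lipschitz functions. To see this, approximate a truncated epigraph of $\psi$ and minimize $\tau+\lambda d(z,x)$ over its points $(z,\tau)$.

Suppose $H\ne C$. Fix $o\in C$ and set $f=d(\cdot,C)+\mu d(\cdot,o)^2$. For small $\mu>0$, the function $f+\mu d(\cdot,W)$ attains its maximum on $H$ at some $p\notin C$. Identify a small ball $B=B(p,3\rho)$ in $Y$ with a ball in the tangent cone.

Let $\xi$ minimize $d_pf(v)+|v|^2/2$ on that cone. Homogeneity gives $d_pf(\xi)=-|\xi|^2$. Strong convexity of this objective then gives $d_pf\ge b$, where $b=-\langle\xi,\cdot\rangle$. The function $b$ is $|\xi|$ times a Busemann function, so it is convex. Strong convexity of $f$ and maximality of $p$ imply
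$$b(x)+\mu\big(d(x,W)-d(p,W)\big)\le-\mu d(x,p)^2\qquad(x\in H\cap B).\tag{6}$$
It suffices to find a function of the form (5) that vanishes at $p$ and is at most the left side of (6) near $p$. This contradicts the limit of (4) on a small ball about $p$.

If $p\notin W$, shrink $B$ to lie in one $Y_i$ and use the left side of (6) itself. If $p\in W$ and $\xi=0$, use zero. Otherwise assume $\xi$ is tangent to $Y_1$, and apply (5) to $b$ on $Y_1\cap B$, with $\lambda=|\xi|$. We need to bound $\hat b$ on $Y_2$.

Take $x\in Y_2$ near $p$. Put $z=\Pi_Wx$, $\epsilon=d(x,z)$ and $\tau=(b(z)-b(x))/|\xi|$, so $|\tau|\le\epsilon$. Move $x$ and $z$ a distance $\rho$ along the rays asymptotic to $\xi$, reaching $x'$ and $z'$. Then $z'\in Y_1\cap B$, $d(x',z')\le\epsilon$ and $d(z,x')\ge\rho+\tau$. Fact 4 gives
$$d(x,z')^2\le2\rho^2+2\epsilon^2-(\rho+\tau)^2\le(\rho-\tau)^2+2\epsilon^2.$$
Since $b(z')=b(x)-|\xi|(\rho-\tau)$, we obtain
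$$\hat b(x)\le b(x)+|\xi|\epsilon^2/(\rho-\epsilon)\le b(x)+\mu d(x,W)$$
for $x$ close to $p$. This is the required function. ∎

### B.4 Proof of Theorem 2

Place the rooms successively in a large cube in $\mathbb R^{2q+2}$ so that all gluing maps are the identity. Overlaps do not matter. A cube is $(2q+2)$-realizable, so Lemma 8 shows that $\mathcal B$ is $(2q+4)$-realizable.

Take a copy of $\mathcal B$ for each $\omega\in\{0,1\}^{N-1}$. Glue lexicographically consecutive copies along $\mathcal C_t$, where $t$ is their first differing position. The resulting space is $(2q+6)$-realizable. Since the $\mathcal C_t$ increase, any two copies first differing at $t$ satisfy
$$d\big((y,\omega),(y',\omega')\big)=\min_{c\in\mathcal C_t}\big[d(y,c)+d(c,y')\big].\tag{7}$$

For a prefix $\tau$ of length $t$, let $\mathcal K_\tau$ be the union of $\mathcal D_{t+1}$ over all copies extending $\tau$. This set is convex: by Lemma 7(1), the crossing point in (7) may be replaced by its projection onto $\mathcal D_{t+1}$. By Lemma 7(2), sibling sets are at distance at least $\ell_*$. The point $s$ is common to all copies and has distance $1$ from every $(e,\omega)$.

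Choose representatives of $s$ and of the points $(e,\omega)$ in the approximating manifolds. Let $K_\tau$ be the closed convex hull of the representatives of $(e,\omega)$ over all $\omega$ extending $\tau$. These sets are nested. Since $\mathcal K_\tau$ is approximable and neighborhoods of convex sets are convex, the limit of $K_\tau$ lies in $\mathcal K_\tau$.

There are finitely many prefixes. In some one manifold, therefore, all sibling sets are at least $\ell_*/2$ apart and lie within distance $2$ of the representative $x_0$ of $s$. If $n$ is odd, take the product with a line.

Choose $\omega$ uniformly and reveal its prefix sets in order. Any point chosen before the next bit is revealed has expected distance at least $\ell_*/4$ from the next set. The expected loss is thus at least $(N-1)\ell_*/4$. For chasing with $f_t=d(\cdot,K_t)$, the cost in round $t$ is at least $d(x_{t-1},K_t)$, while $\mathrm{OPT}_T\le2$.

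Finally, take $m=\lfloor c(\log T)^{1/(q+1)}\rfloor$, with $c=c(q)$ small enough that $N\le T$. Repeat the last set in the remaining rounds. Lemma 6 gives the stated bound. ∎

## Appendix C. Technical Facts

**Fact 1** (Bridson and Haefliger, 1999, Chapters I.7, II.3 and II.11). Gluing CAT(0) spaces along isometric complete convex subsets gives a CAT(0) space. Ultralimits of CAT(0) spaces are CAT(0). Every point of a polyhedron has a ball isometric to a ball in its tangent cone, and that cone is CAT(0).

**Fact 2** (Bridson and Haefliger, 1999, Proposition II.4.14). A closed, connected, locally convex subset of a complete CAT(0) space is convex.

**Fact 3** (Greene and Wu, 1979). A strongly convex function on a Riemannian manifold can be approximated uniformly by smooth convex functions.

**Fact 4** (Sturm, 2003, Proposition 2.4). In a CAT(0) space,
$$d(x,z')^2+d(z,x')^2\le d(x,x')^2+d(z,z')^2+2\,d(x,z)\,d(x',z').$$
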